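# The Spectral Worst Case of Greedy Determinant Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

How far from optimal can greedy determinant maximization be on a positive semidefinite matrix with given eigenvalues? We bound the ratio of the optimal to the greedy $k\times k$ determinant by the value $\Gamma_k$ of a geometric program in the spectrum. This bound never exceeds the stable-rank window bound of Khanna (2026), and it replaces the spectral ratios in that bound by their logarithms.

The bound is sharp for individual spectra. For every $n\times n$ input, matrices of order $9n$ with the same nonzero eigenvalues approach $\Gamma_k$ when $k$ is a Hadamard order, and come within a factor $e^{o(k)}$ of it in general. For inputs of rank $o(n)$, the worst case at order $n$ itself is $\Gamma_k e^{-o(k)}$, uniformly over spectra. We also evaluate $\Gamma_k^{1/k}$ in closed form up to absolute constants. The worst loss per selected column is $(1+o(1))\log(n/d)$ for rank-$d$ projections with $1\ll\log(n/d)\ll k$. It is $\Theta(\min\{k,\log(en/k)\})$ under polynomial decay of any fixed exponent.

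## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Finding its largest $k\times k$ principal minor is a basic task in experimental design, column selection and inference for determinantal point processes. The usual method is greedy pivoting, also known as pivoted Cholesky or column-pivoted QR. We write $\mathsf{gap}(M,k)$ for the optimal determinant divided by the greedy one.

General guarantees for this ratio have the form $k^{\Theta(k)}$. Khanna (2026) showed that the spectrum can certify much more. His main theorem is phrased through the stable ranks $\mathrm{sr}_s=\lambda_{s+1}^{-1}\sum_{i>s}\lambda_i$. Its order-zero refinement gives roughly $(n/\mathrm{sr}_0)^k$ when $k$ is well below $\mathrm{sr}_0$. The accompanying lower bound is one family of projections with a ratio of $e^{\Theta(k)}$. This leaves open what the worst case is for a given spectrum.

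Our starting point is that each greedy pivot is at least the average residual over *any* set of columns. Earlier spectral analyses average over all columns, which bounds the $j$-th pivot below by the mean $\mu_j$ of $\lambda_j,\dots,\lambda_n$. We also average over the optimal columns. If the optimal submatrix has eigenvalues $z_1\ge\dots\ge z_k$, then the $j$-th pivot is at least $(z_j+\dots+z_k)/k$. Since $z_j\le\lambda_j$,

$$
\mathsf{gap}(M,k)\ \le\ \Gamma_k(\lambda):=\max_{0\le z_j\le\lambda_j}\ \prod_{j=1}^k\frac{z_j}{\max\{\mu_j,\ (z_j+\dots+z_k)/k\}}. \tag{1}
$$

Most of the paper is devoted to evaluating (1) and to showing that these two averages capture the worst case.

### 1.1. Contributions

- **A stronger master theorem.** Bound (1) needs no window condition. On every input it is at most $k^k$ and at most both bounds of Khanna (2026) (Theorem 1).
- **Matching matrices for each spectrum.** We construct matrices with prescribed nonzero eigenvalues that attain (1) up to a factor $e^{o(k)}$. We also give lower bounds that preserve $n$ and the entire spectrum (Theorem 2).
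- **A closed form.** Up to an additive constant, $\frac1k\log\Gamma_k$ is the entropy of an explicit partition of the top $k$ eigenvalues plus a doubly logarithmic term (Theorem 3).
- **Sharp rates in standard models.** We determine the worst-case rate for flat, polynomially decaying and geometrically decaying spectra (Section 5).

## 2. Related Work

**Worst-case bounds for greedy.** Çivril and Magdon-Ismail (2009) proved $\mathsf{gap}\le(k!)^2$, and Gollapudi et al. (2023) stated a bound below $4^kk!$ (see Section 4.2). Osinsky and Kozyrev (2026, Proposition 1) prove $\mathsf{gap}\le k^k$ when $k$ equals the rank. A different algorithm, based on convex relaxation, achieves $e^{k+o(k)}$ (Nikolov, 2015).

**Logarithmic bounds and Hadamard examples.** The closest precedent for our logarithmic factors is Di Summa et al. (2015). For $k$ equal to the rank, they group the pivots $p_1\ge\dots\ge p_k$ by scale. Their argument gives $\mathsf{gap}\le(e(1+\log(p_1/p_k)))^k$, which they apply after an ellipsoidal rounding of the input. Their lower bound, like that of Engler (1997), places a diagonal block beside a row-scaled Hadamard block. We borrow this pattern. Our additions are the choice of scalings through (1) and the completion of the matrix to a prescribed spectrum.

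**Spectral analyses.** Stable-rank windows were used for column subset selection by Dereziński et al. (2020) and for the present problem by Khanna (2026). The inequality $p_j\ge\mu_j$ is the basis of the latter paper. Kathuria and Deshpande (2016) use a similar tail average to analyze local search. Gilles (2026) bounds the approximation error of pivoted QR by geometric means of singular values, which is a different objective.

**Submodularity.** For $M\succ0$, Ipsen and Saibaba (2026, Corollary 4.2) apply the argument of Nemhauser et al. (1978) to obtain $\log\mathsf{gap}\le(1-1/k)^k\log(\det M_{S^\star S^\star}/\lambda_n^k)$, where $S^\star$ is optimal. Haddock et al. (2026) extend this to blocks. The second part of Theorem 1 combines that argument with ours and contains the Ipsen–Saibaba bound as a special case.

## 3. Setup and Notation

Throughout, $M=A^\top A$ is a real $n\times n$ matrix with spectrum $\lambda=(\lambda_1\ge\dots\ge\lambda_n\ge0)$. We assume $2\le k<n$ and $\lambda_k>0$. Logarithms are natural.

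**Greedy selection.** For $i\notin S$, the pivot of $i$ is the squared distance from column $i$ of $A$ to the span of the columns in $S$:

$$
p(i\mid S)=\min\{(e_i-c)^\top M(e_i-c):\ c\in\mathbb R^n\text{ supported on }S\}. \tag{2}
$$

Starting from $S_0=\emptyset$, step $j$ adds an index with the largest pivot $p_j$ and produces $S_j$. Thus $\det M_{S_jS_j}=p_1\cdots p_j$. All our upper and lower bounds hold for every tie-breaking rule.

**Tail averages.** For $z\in\mathbb R_{\ge0}^k$, set

$$
\mu_j:=\frac{1}{n-j+1}\sum_{i=j}^n\lambda_i,\qquad Y_j(z):=\frac1k\sum_{i=j}^kz_i,\qquad q_j(z):=\max\{\mu_j,Y_j(z)\}.
$$

The sequence $\mu_j$ is nonincreasing. We write $\tau:=\mu_{k+1}$. We call $z$ *feasible* if $0\le z_j\le\lambda_j$ for all $j\le k$, and in that case $q_j(z)\le\lambda_j$.

**Stable-rank windows.** Following Khanna (2026), let $t_s:=s+\mathrm{sr}_s$ and $H_s:=\frac1s\sum_{i\le s}\lambda_i$. Let $(x)_m:=x(x-1)\cdots(x-m+1)$ and $\Psi(m,\delta):=m-\delta\log(1+m/\delta)$. His Theorem 1 states that for $s<k<t_s$, with $m=k-s$ and $\delta=t_s-k$,

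$$
\log\mathsf{gap}(M,k)\le s\log\frac{H_s}{\lambda_{s+1}}+\log(n)_k-\log s!-m\log m+\Psi(m,\delta). \tag{3}
$$

Terms with a factor $s$ are zero when $s=0$. His Theorem 3 gives $\mathsf{gap}\le\min\{4^kk!,\ (n)_k/(\mathrm{sr}_0)_k\}$ when $\mathrm{sr}_0\ge k$.

## 4. Main Results

**Goal.** With $S^\star$ an optimal set of size $k$, we study

$$
\mathsf{gap}(M,k):=\frac{\det M_{S^\star S^\star}}{\det M_{S_kS_k}},\qquad G_k(\lambda):=\sup\{\mathsf{gap}(M,k):\ M\text{ has spectrum }\lambda\}.
$$

The quantity $G_k(\lambda)$ is the best guarantee that eigenvalues alone can provide. The results of this section are proved in Appendix A.

### 4.1. Two averages: A variational upper bound

**Theorem 1 (Upper bound)** *For every $M$,*

$$
\mathsf{gap}(M,k)\ \le\ \Gamma_k(\lambda)\ \le\ \prod_{j=1}^k\min\Big\{k,\frac{\lambda_j}{\mu_j}\Big\}. \tag{4}
$$

*If $\lambda_n>0$ and $z$ is the decreasingly ordered spectrum of $M_{S^\star S^\star}$, then for every $r\in\{0,\dots,k\}$,*

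$$
\log\mathsf{gap}(M,k)\le\Big(1-\frac1k\Big)^{k-r}\Big(\sum_{j\le r}\log\frac{z_j}{q_j(z)}+\sum_{j>r}\log\frac{z_j}{\lambda_n}\Big). \tag{5}
$$

**Discussion.** In the variables $\log z_j$, the logarithm of the objective in (1) is concave, so $\Gamma_k$ can be computed by convex optimization. Even the weaker product $\prod_j\lambda_j/\mu_j$ is at most the bound (3) and at most $(n)_k/(\mathrm{sr}_0)_k$ (Lemma 13). The main gain comes from the term $Y_j$, and Section 4.4 quantifies it. The case $r=0$ of (5) is the Ipsen–Saibaba bound.

### 4.2. Tightness: Worst cases with prescribed eigenvalues

Let $K$ be the least order of a Hadamard matrix with $K\ge k$, and put

$$
\theta_k:=(K/k)^k\Big/\binom Kk .
$$

Then $\theta_k=1$ when $k$ is a Hadamard order, for example a power of two. In general $\theta_k\ge e^{-o(k)}$ (Appendix A.2). If $\lambda$ has $d$ nonzero entries and $x\ge d$, let $\lambda^{(x)}$ consist of those entries followed by $x-d$ zeros.

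**Theorem 2 (Tightness)** *Let $\lambda$ be any spectrum of length $n$ with $d\ge k$ nonzero entries.*

**(a) Same nonzero eigenvalues.** $\ G_k(\lambda^{(9n)})\ge\theta_k\,\Gamma_k(\lambda)$.

**(b) Same spectrum, wide data.** *If $\alpha:=n/d\ge200$, then*

$$
G_k(\lambda)\ \ge\ \theta_k\,\Gamma_k(\lambda)\,e^{-k\epsilon(\alpha)},\qquad \epsilon(\alpha):=\frac{\log10\cdot\log(700(1+\log\alpha))}{\log(\alpha/2)}.
$$

*Hence $G_k(\lambda)^{1/k}=(1-o(1))\,\Gamma_k(\lambda)^{1/k}$ as $k\to\infty$ and $n/d\to\infty$, uniformly in $\lambda$.*

**(c) Same spectrum, full rank allowed.** *If $n\ge10k$ and $\lambda_{n-2k+1}\le\lambda_k/k^2$, then $G_k(\lambda)\ge c^k\,\Gamma_k(\lambda)$ for an absolute constant $c>0$.*

**Discussion.** Appending zero eigenvalues changes no stable rank. For Hadamard orders $k$, Theorem 1 and part (a) give

$$
G_k(\lambda)\ \le\ \Gamma_k(\lambda)\ \le\ G_k(\lambda^{(9n)})
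$$

for every spectrum. The only slack is a constant factor in the number of columns. When $n$ is held fixed, some hypothesis like those in (b) and (c) is necessary (Proposition 8).

Now fix the nonzero eigenvalues and let $n\to\infty$. Then $\mu_j\to0$, and the choice $z_j=\varepsilon^j\lambda_k$ with $\varepsilon$ small shows that $\Gamma_k\to k^k$. By (b), $G_k\to k^k$ for Hadamard orders $k$. So for these $k$ the unrestricted worst case is exactly $k^k$, and the nonzero eigenvalues cannot improve on it without a bound on $n$.

This limit is incompatible, for large $k$, with the bound $\prod_{i=2}^k(1+\sqrt i)^2\le k!\,e^{4\sqrt k}$ stated in Theorem 10 of the arXiv version of Gollapudi et al. (2023). The weaker form $4^kk!$ used by Khanna (2026) remains valid, since $k^k\le e^kk!$.

### 4.3. Closed form: The entropy of the spectrum

For $j\le k$, define

$$
\ell_j:=\max\{k\lambda_j/n,\ \tau\},\qquad L_j:=1+\log(\lambda_j/\ell_j)\ \in\ [1,\ 1+\log(n/k)].
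$$

Partition $\{1,\dots,k\}$ into *bands* from the top. If $a$ is the first index not yet covered, the next band is

$$
I=\{j:\ a\le j\le k,\ \ \lambda_j\ge\lambda_ae^{-L_a/4}\}.
$$

Write $m_I:=|I|$ and $L_I:=L_a$, and define

$$
\Phi_k(\lambda):=\prod_I\Big(\frac{k}{m_I}\min\{m_I,L_I\}\Big)^{m_I}.
$$

**Theorem 3 (Closed form)** *For every spectrum, $\ 175^{-k}\,\Phi_k(\lambda)\le\Gamma_k(\lambda)\le4^k\,\Phi_k(\lambda)$.*

**Discussion.** Equivalently,

$$
\frac1k\log\Gamma_k=\sum_I\frac{m_I}k\log\frac k{m_I}+\sum_I\frac{m_I}k\log\min\{m_I,L_I\}+O(1).
$$

The first sum is the entropy of the band sizes, and the second is at most $\log\log(en/k)$. For example, if the top $k$ eigenvalues take $B$ distinct values, then $\mathsf{gap}^{1/k}\le4B\log(en/k)$, however deep the drops between them. We have not optimized the constants.

### 4.4. Stable-rank refinement: Logarithms in place of ratios

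The next statement uses the parameters of (3) and allows a direct comparison.

**Corollary 4**

**(a)** *Let $s<k<t_s$, $m=k-s$, $\delta=t_s-k$ and $\kappa=(n-s)/\mathrm{sr}_s$. Then*

$$
\log\mathsf{gap}(M,k)\le s\log\Big(1+\log\frac{\kappa H_s}{\lambda_{s+1}}\Big)+m\log(1+\log\kappa)+s\log\frac ks+m\log\frac km+\Psi(m,\delta).
$$

**(b)** *If $\mathrm{sr}_0\ge k$ and $L=1+\log(n/\mathrm{sr}_0)$, then $\ \mathsf{gap}(M,k)^{1/k}\le e^{1/L}(L+\log L)$.*

**Discussion.** In (a), the last three terms total at most $(1+\log2)k$. The dependence on $n$ and on $H_s/\lambda_{s+1}$ is doubly logarithmic, whereas in (3) it is logarithmic. In (b), the loss per column is $(1+o(1))\log(n/\mathrm{sr}_0)$ as $n/\mathrm{sr}_0\to\infty$. The bound $(n)_k/(\mathrm{sr}_0)_k$ gives at least $n/\mathrm{sr}_0$ per column.

## 5. Representative Spectral Regimes

The proofs in this section use the interval bound (Lemma 9) and the staircase construction (Lemma 12) from the appendix.

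### 5.1. Whitened data

**Construction.** Let $A$ have $d\ge k$ orthonormal rows, so that $M$ is a projection of rank $d$. Put $\alpha=n/d$.

**Proposition 5** *If $\alpha\to\infty$ and $\log\alpha=o(k)$, then $G_k(\lambda)^{1/k}=(1+o(1))\log\alpha$.*

**Proof** The upper bound is Corollary 4(b). For the lower bound, fix $\varepsilon\in(0,1)$, and let $g=(1-\varepsilon)\log\alpha$ and $z_j=(1-g/k)^{j-1}$. Summing the geometric series gives $Y_j\le z_j/g$. Also $\mu_j\le1/\alpha$ and $z_j\ge\alpha^{-1+\varepsilon-o(1)}$, so eventually $\mu_j\le z_j/g$ for all $j\le k$. Thus $\Gamma_k\ge g^k$, and Theorem 2(b) applies. ∎

The rate is the same at a spectral cliff ($k=d$) and deep in a valley ($k\ll d$). For these spectra, the distance from $k$ to the window edge has no first-order effect on the worst loss per column.

### 5.2. Polynomial eigenvalue decay

**Construction.** Let $\lambda_i=i^{-\gamma}$ with $\gamma>0$. Khanna (2026, Proposition 7) obtains $\mathsf{gap}<4^kk!$ for $\gamma<1/2$ and an intermediate range of $k$.

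**Proposition 6** *For every $\gamma>0$ and all $k<n$,*

$$
G_k(\lambda)^{1/k}=\Theta_\gamma\big(\min\{k,\log(en/k)\}\big).
$$

**Proof**

*(a) Upper bound.* Let $b_i=\lfloor k/2^i\rfloor$ for $i\ge0$. Consider the nonempty intervals $I_i=(b_{i+1},b_i]$, of sizes $m_i$. For $b=b_i$ we have $\sum_{j\in I_i}\lambda_j\le b(b/2)^{-\gamma}$. At least a fraction $b/n$ of $\lambda_b,\dots,\lambda_n$ are at least $(2b)^{-\gamma}$, so $\mu_b\ge(2b)^{-\gamma}b/n$. Lemma 9 with $u=\mu_b$ on each interval gives

$$
\Gamma_k\le\big(1+\log(4^\gamma n/k)\big)^k\prod_i(k/m_i)^{m_i}.
$$

By Gibbs' inequality, $\sum_im_i\log_2(k/m_i)\le\sum_i(i+1)m_i=\sum_ib_i\le2k$. Hence $\Gamma_k^{1/k}\le4(1+\log(4^\gamma n/k))$. By (4), also $\Gamma_k^{1/k}\le k$.

*(b) Lower bound.* Put $\nu=n/k$ and $\eta=\min\{\gamma,1/2\}$. Since $G_k\ge1$, we may assume that $\nu\ge10$ is sufficiently large in terms of $\gamma$. Then

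$$
\tau\le\frac{\lambda_k}{n-k}\int_0^n(k/x)^\eta\,dx\le3\lambda_k\nu^{-\eta},
$$

and $\lambda_{n-2k+1}\le9\tau/7$ by (12). Take $z_j=\lambda_j\nu^{-\eta j/(2k)}$ and $g_j=g=\min\{k,1+\frac\eta2\log\nu\}$. We have $z_j\ge\lambda_j/\nu$ and $z_j/z_{j+1}\ge1+(g-1)/k$. For large $\nu$,

$$
z_k=\lambda_k\nu^{-\eta/2}\ge\max\{\tau,\ g\lambda_{n-2k+1}\}.
$$

Lemma 12 now gives $G_k^{1/k}\ge g/544$. ∎

### 5.3. Exponential eigenvalue decay

**Construction.** Let $\lambda_i=e^{-a(i-1)}$ with $a>0$. Khanna (2026, Proposition 9) observes that the stable-rank windows are narrow here. We show that greedy can lose a factor of order $k$ per column.

**Proposition 7** *If $n\ge10k$, then $\ \min\{1,a\}\,k/544\le G_k(\lambda)^{1/k}\le k$.*

**Proof** The upper bound is (4). For the lower bound, take $z_j=\lambda_j$ and $g_j=g=\min\{k,1+ak\}$. Then $z_j/z_{j+1}=e^a\ge1+(g-1)/k$ and $z_k/\lambda_{n-2k+1}\ge e^{ak}\ge g$. Apply Lemma 12. ∎

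### 5.4. Spiked-plus-noise spectra

**Construction.** Let $\lambda_{r+1}=\dots=\lambda_n=\sigma^2>0$ with $r<k$. The spikes $\lambda_1,\dots,\lambda_r$ may be arbitrarily large.

**Proposition 8** *We have $\log G_k(\lambda)\le(1-1/k)^{k-r}\,r\log k$. If $n\ge2k$ is fixed and $\lambda_j/\lambda_{j+1}\to\infty$ for all $j\le r$, then $\Gamma_k(\lambda)\to k^r$.*

**Proof** In (5), interlacing gives $z_j=\sigma^2$ for $j>r$, and $z_j/q_j\le k$ always holds. This proves the first claim.

For the second, (4) gives $\Gamma_k\le k^r$. With $z_j=\lambda_j$, the ratio $z_j/q_j$ equals $1$ for $j>r$ and tends to $k$ for $j\le r$. ∎

For $r=k/2$, we get $G_k\le k^{0.31k}$ while $\Gamma_k\to k^{k/2}$. So the condition on $\lambda_{n-2k+1}$ in Theorem 2(c) cannot simply be dropped.

## 6. Conclusion and Future Work

**Conclusion.** The worst-case performance of greedy is governed by two averages of the residual, one over all columns and one over the optimal columns. The resulting program is sharp for every list of nonzero eigenvalues, up to a constant factor in $n$ and a factor $e^{o(k)}$ in value. Its value depends mainly on how many scales the top $k$ eigenvalues occupy.

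**Future work.**

- **Flat noise floors.** We do not determine $G_k(\lambda)$ at fixed $n$ for all spectra outside the hypotheses of Theorem 2(b) and (c). Bound (5) can improve on $\Gamma_k$ there, but we do not claim that it is sharp.
- **Bounded loss per column.** When $n/d$ is bounded and $\Gamma_k^{1/k}=O(1)$, the exact constant remains open.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $z_1\ge\dots\ge z_k>0$ be the eigenvalues of $M_{S^\star S^\star}$. By Cauchy interlacing, $z$ is feasible.

**Step (i): Two bounds on each pivot.** Let $\Pi$ project onto the orthogonal complement of the first $j-1$ selected columns. For any matrix $B$ with as many rows as $A$, the matrix $B-\Pi B$ has rank at most $j-1$. The Eckart–Young theorem gives

$$
\|\Pi B\|_F^2\ge\sum_{i\ge j}\sigma_i(B)^2 .
$$

Every column of $\Pi A$ has squared norm at most $p_j$, and at least $j-1$ of them vanish. Taking $B=A$ gives $p_j\ge\mu_j$. Taking $B=A_{S^\star}$ gives $p_j\ge Y_j(z)$. Hence

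$$
\mathsf{gap}(M,k)=\prod_j\frac{z_j}{p_j}\le\prod_j\frac{z_j}{q_j(z)}\le\Gamma_k(\lambda).
$$

The second inequality in (4) holds because $q_j(z)\ge\max\{\mu_j,z_j/k\}$ for every feasible $z$.

**Step (ii): The positive definite case.** Let $f(S)=\log\det(M_{SS}/\lambda_n)$. By (2), pivots are at least $\lambda_n$ and do not increase as $S$ grows. So $f$ is monotone and submodular. With $\Delta_t=f(S^\star)-f(S_t)$,

$$
\Delta_t\le f(S^\star\cup S_t)-f(S_t)\le k(\Delta_t-\Delta_{t+1}).
$$

Thus $\log\mathsf{gap}=\Delta_k\le(1-1/k)^{k-r}\Delta_r$. Finally,

$$
\Delta_r=\sum_{j\le r}\log\frac{z_j}{p_j}+\sum_{j>r}\log\frac{z_j}{\lambda_n},
$$

and $p_j\ge q_j(z)$ gives (5). ∎

#### A.1.1. A helpful lemma

Let $\varphi(x)=x$ for $0\le x\le1$ and $\varphi(x)=1+\log x$ for $x\ge1$.

**Lemma 9 (Interval bound)** *Let $I\subseteq\{1,\dots,k\}$ be an interval of size $m$, let $z$ be feasible, and write $\lambda(I)=\sum_{j\in I}\lambda_j$. For any positive numbers $u$ and $(\mu'_j)_{j\in I}$,*

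$$
\prod_{j\in I}\frac{z_j}{\max\{\mu'_j,Y_j(z)\}}\le\Big(\frac km\,\varphi\Big(\frac{\lambda(I)}{ku}\Big)\Big)^m\prod_{j\in I}\max\Big\{1,\frac u{\mu'_j}\Big\}.
$$

Unless stated otherwise, we use this with $\mu'_j=\mu_j$.

**Proof** We have $\max\{u,Y_j\}\le\max\{1,u/\mu'_j\}\max\{\mu'_j,Y_j\}$, so it suffices to treat $\mu'_j=u$. Set $Y_{k+1}=0$, so that $z_j=k(Y_j-Y_{j+1})$. The function $1/\max\{u,y\}$ is nonincreasing in $y$. The intervals $[Y_{j+1},Y_j]$ for $j\in I$ tile an interval of length at most $\lambda(I)/k$. Therefore

$$
\sum_{j\in I}\frac{z_j}{\max\{u,Y_j\}}\le k\sum_{j\in I}\int_{Y_{j+1}}^{Y_j}\frac{dy}{\max\{u,y\}}\le k\int_0^{\lambda(I)/k}\frac{dy}{\max\{u,y\}}=k\,\varphi\Big(\frac{\lambda(I)}{ku}\Big).
$$

The AM–GM inequality finishes the proof. ∎

### A.2. Proof of Theorem 2(a)

**Flat matrices.** For every $N$, the Hartley matrix

$$
(Q_N)_{ab}=N^{-1/2}\big(\cos(2\pi ab/N)+\sin(2\pi ab/N)\big)
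$$

is orthogonal, and its squared entries are at most $2/N$.

Kronecker products give Hadamard matrices of all orders $2^a12^b$. Powers of two show that $K\le2k-1$. Since $\log_212$ is irrational, its multiples are dense modulo one, and so $K/k\to1$. Hence $\theta_k\ge\binom Kk^{-1}=e^{-o(k)}$.

**Step (i): Construction.** Let $z$ attain the maximum in (1), write $q_j=q_j(z)$, and fix $0<\varepsilon\le1/k$. We build a matrix $B$ with $n$ rows from three groups of columns.

- The $k$ *decoys* are $\sqrt{w_j}\,e_j$, where $w_j=(1+\varepsilon)q_j/3$.
- The $K$ *planted columns* are formed from $k$ rows of a $\pm1$ Hadamard matrix of order $K$, with row $j$ scaled by $\sqrt{z_j/(3k)}$. Their other $n-k$ coordinates are zero.
- The $6n$ *filler columns* are formed from the first $n$ rows of $Q_{6n}$, with row $j$ scaled by $\sqrt{f_j}$. Here $f_j=\lambda_j-w_j-Kz_j/(3k)$ for $j\le k$, and $f_j=\lambda_j$ for $j>k$.

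Since $q_j,z_j\le\lambda_j$ and $\frac{1+\varepsilon}3+\frac{2k-1}{3k}\le1$, we have $0\le f_j\le\lambda_j$. Each group has orthogonal rows, so $BB^\top=\operatorname{diag}(\lambda)$. There are at most $9n$ columns, and we append zero columns to reach $9n$. Then $B^\top B$ has spectrum $\lambda^{(9n)}$.

**Step (ii): Greedy selects the decoys.** Suppose that only decoys have been selected so far, and let $j$ be the first unselected decoy. Its pivot is $w_j$. The selected span contains $e_1,\dots,e_{j-1}$, so a planted column has pivot at most $Y_j(z)/3$. A filler column has pivot at most $\frac1{3n}\sum_{i\ge j}\lambda_i\le\mu_j/3$. Both are strictly below $w_j$, so the next choice is again a decoy. The greedy determinant is therefore $\prod_jw_j$.

**Step (iii): A better set.** By Cauchy–Binet, the Gram determinants of the $k$-subsets of planted columns sum to $\prod_jKz_j/(3k)$. One of them is at least $\theta_k\prod_j(z_j/3)$. The gap is thus at least $\theta_k\Gamma_k(\lambda)/(1+\varepsilon)^k$. Let $\varepsilon\to0$. ∎

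### A.3. Proof of Theorem 3

#### A.3.1. Upper bound

We prove a slightly stronger statement for later use. For every $\alpha\ge1$ and every feasible $z$,

$$
\prod_{j=1}^k\frac{z_j}{\max\{\mu_j/\alpha,Y_j(z)\}}\le\big(4(1+\log\alpha)\big)^k\,\Phi_k(\lambda). \tag{6}
$$

Fix a band $I=\{a,\dots,b\}$, and write $m=m_I$ and $L=L_I$. For $j\in I$,

$$
\mu_j\ge\max\{\tau,\ (b-j+1)\lambda_ae^{-L/4}/n\}.
$$

Put $u=\max\{\tau,\ m\lambda_ae^{-L/4}/n\}$. Then $u/\mu_j\le m/(b-j+1)$, so

$$
\prod_{j\in I}\max\{1,u/\mu_j\}\le m^m/m!\le e^m.
$$

Since $\lambda(I)\le m\lambda_a$ and $\min\{\lambda_a/\tau,\ n/k\}=e^{L-1}$ (with $\lambda_a/0=\infty$),

$$
\frac{\lambda(I)}{ku}\le\min\Big\{\frac{\lambda_a}\tau,\ e^{L/4}\frac nk\Big\}\le e^{5L/4-1}.
$$

Apply Lemma 9 with $\mu'_j=\mu_j/\alpha$ and threshold $u/\alpha$. The product over $I$ in (6) is at most

$$
\Big(\frac{ek}m\Big(\frac{5L}4+\log\alpha\Big)\Big)^m\le\Big(4(1+\log\alpha)\frac{kL}m\Big)^m .
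$$

It is also at most $k^m$, because $Y_j\ge z_j/k$. Multiplying over the bands proves (6). The case $\alpha=1$ is the upper bound in Theorem 3.

#### A.3.2. Staircases

A *staircase* is a pair $z,g\in\mathbb R^k$ satisfying

$$
1\le g_j\le k,\qquad \ell_j/2\le z_j\le\lambda_j,\qquad z_j\ge\Big(1+\frac{g_j-1}k\Big)z_{j+1}\quad(j<k). \tag{7}
$$

The number $g_j$ is the loss we aim to force at step $j$.

**Lemma 10** *For a staircase and any $c_0,c_1,c_2\ge0$,*

$$
\prod_{j=1}^k\Big(c_0\frac{z_j}{g_j}+c_1Y_j(z)+c_2z_k\Big)\le(c_0+3c_1+3c_2)^k\prod_{j=1}^k\frac{z_j}{g_j}.
$$

**Proof** By (7), $z$ is nonincreasing and $(g_j-1)/z_j\le k(1/z_{j+1}-1/z_j)$. Hence for each $i\le k$,

$$
\sum_{j\le i}\frac{g_j}{z_j}=\sum_{j<i}\frac{g_j-1}{z_j}+\sum_{j<i}\frac1{z_j}+\frac{g_i}{z_i}\le\frac{3k}{z_i}.
$$

This gives $\sum_jg_jz_k/z_j\le3k$. Exchanging the order of summation, it also gives

$$
\sum_j\frac{g_jY_j}{z_j}=\frac1k\sum_iz_i\sum_{j\le i}\frac{g_j}{z_j}\le3k.
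$$

Multiply the $j$-th factor on the left of the claim by $g_j/z_j$ and apply AM–GM. ∎

**Lemma 11** *There is a staircase with $\prod_jg_j\ge(3/16)^k\,\Phi_k(\lambda)$ and $z_k\ge\sqrt{\lambda_k\tau/e}$.*

**Proof** On a band with first index $a$, size $m$ and parameter $L$, define

$$
z_j=\lambda_a\exp\Big(-\frac L4-\frac{3L(j-a)}{16m}\Big),\qquad g_j=\min\Big\{k,\ 1+\frac{3kL}{16m}\Big\}.
$$

The bound on $\prod_jg_j$ is immediate. The definition of a band gives $z_j\le\lambda_j$. Since $\lambda_ae^{-L}=\ell_a/e$, and both $\lambda_j$ and $\ell_j$ are nonincreasing,

$$
z_j\ge\lambda_ae^{-L/2}=\sqrt{\lambda_a\ell_a/e}\ge\sqrt{\lambda_j\ell_j/e}\ge\ell_j/2 .
$$

This also proves the claim about $z_k$.

It remains to check the last condition in (7), for which $z_j/z_{j+1}\ge e^{3L/(16m)}$ suffices. Within a band this holds with equality. If the next band starts at $a'=a+m$, then $\lambda_{a'}<\lambda_ae^{-L/4}$, and

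$$
z_{a'}=\lambda_{a'}^{3/4}(\ell_{a'}/e)^{1/4}\le(\lambda_ae^{-L/4})^{3/4}(\ell_a/e)^{1/4}=z_ae^{-3L/16}=z_{a'-1}\,e^{-3L/(16m)}.
$$

So it holds across bands as well. ∎

#### A.3.3. Lower bound

Take the staircase of Lemma 11. By (7), $\lambda_i/n\le2z_i/k$ for $i\le k$, and $\tau\le2z_k$. Hence

$$
\mu_j\le\frac n{n-j+1}\Big(\frac1n\sum_{i=j}^k\lambda_i+\tau\Big)\le\frac k{k-j+1}\,(2Y_j+2z_k).
$$

The right side also bounds $q_j(z)$. Using $k^k/k!\le e^k$ and Lemma 10, we get $\prod_jq_j\le(12e)^k\prod_jz_j/g_j$. Therefore

$$
\Gamma_k\ge(12e)^{-k}\prod_jg_j\ge(64e)^{-k}\,\Phi_k\ge175^{-k}\,\Phi_k .
$$

This completes the proof of Theorem 3. ∎

### A.4. Proof of Theorem 2(b) and (c)

#### A.4.1. Wide data

Put $x=\lfloor n/9\rfloor$, $y=2d$ and $t=\log10/\log(\alpha/2)\in(0,1/2]$. For $v\in\{x,y,n\}$, let $\Gamma^{(v)}$ and $\mu_j^{(v)}$ denote the quantities associated with $\lambda^{(v)}$. Thus $\mu_j^{(v)}=\sum_{i\ge j}\lambda_i/(v-j+1)$. Applying part (a) to $\lambda^{(x)}$ and appending zero columns gives

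$$
G_k(\lambda)\ge\theta_k\Gamma^{(x)}. \tag{8}
$$

For $j\le k$ we have $x-j+1\ge n/9-k\ge n/10=n^{1-t}y^t$. It follows that $\mu_j^{(x)}\le(\mu_j^{(n)})^{1-t}(\mu_j^{(y)})^t$.

Let $z'$ and $z''$ attain $\Gamma^{(n)}$ and $\Gamma^{(y)}$. The vector $z_j=(z'_j)^{1-t}(z''_j)^t$ is feasible, and Hölder's inequality gives $Y_j(z)\le Y_j(z')^{1-t}Y_j(z'')^t$. Consequently

$$
\Gamma^{(x)}\ge(\Gamma^{(n)})^{1-t}(\Gamma^{(y)})^t. \tag{9}
$$

Finally, $\mu_j^{(n)}\ge\mu_j^{(y)}/\alpha$ for $j\le k$, because $2d-j+1\ge d$. Apply (6) and then the lower bound of Theorem 3, both to $\lambda^{(y)}$:

$$
\Gamma^{(n)}\le\big(4(1+\log\alpha)\big)^k\,\Phi_k(\lambda^{(y)})\le\big(700(1+\log\alpha)\big)^k\,\Gamma^{(y)}. \tag{10}
$$

Together, (8)–(10) give $G_k(\lambda)\ge\theta_k\Gamma^{(n)}(700(1+\log\alpha))^{-tk}$, which is part (b). ∎

#### A.4.2. Realizing the entire spectrum

**Lemma 12 (Staircase construction)** *Let $n\ge10k$ and $\beta=\lambda_{n-2k+1}$. Let $(z,g)$ satisfy (7), and put $\bar g=\frac1k\sum_jg_j$. If $z_k\ge\bar g\beta/2$, then $G_k(\lambda)\ge544^{-k}\prod_jg_j$.*

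**Proof**

**Step (i): Parameters.** Let $N=n-2k$, so that $N\ge8k$ and $N\ge4n/5$. For $i,j\le k$, define

$$
\omega=\max\{\tau,\bar g\beta\},\qquad \xi_i=\max\Big\{\frac{z_i}{4k},\frac{2\lambda_i}N\Big\},\qquad \Xi_j=\sum_{i=j}^k\xi_i .
$$

The hypotheses give

$$
\omega\le2z_k,\qquad k\xi_i\le\min\{\lambda_i/4,\ 5z_i\},\qquad \Xi_j\le\min\{\lambda_j/4,\ 5Y_j(z)\}.
$$

Let $h$ be the number of indices $j\le k$ with $\lambda_j\ge14\omega$. Set $w_j=k\xi_j/g_j+\Xi_j+5\omega$ for $j\le h$, and $w_j=0$ for $h<j\le k$. Since $\frac14+\frac14+\frac5{14}+\frac18<1$, the numbers $f_j=\lambda_j-w_j-z_j/8$ lie in $[0,\lambda_j]$ for $j\le k$. Put $f_j=\lambda_j$ for $k<j\le N$.

**Step (ii): Construction.** Let $B\in\mathbb R^{N\times n}$ consist of three groups of columns:

- the $k$ columns $\sqrt{w_j}\,e_j$, of which the first $h$ are the decoys;
- the $k$ planted columns of $\operatorname{diag}(\sqrt{z_j/8})\,Q_k$, padded with zero rows;
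- the $N$ filler columns of $\operatorname{diag}(\sqrt{f_j})\,Q_N$.

Then $BB^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Choose orthonormal vectors $u_1,\dots,u_{2k}\in\ker B$ and set

$$
M=B^\top B+\sum_{i=1}^{2k}\lambda_{N+i}\,u_iu_i^\top .
$$

This matrix has spectrum exactly $\lambda$, and $B^\top B\preceq M\preceq B^\top B+\beta I$. In particular, the principal minor of $M$ on the planted indices is at least $\prod_j(z_j/8)$.

**Step (iii): Pivots of non-decoys.** Every non-decoy column $v$ of $B$ satisfies $v_i^2\le\xi_i$ for $i\le k$, and

$$
\sum_{i>k}v_i^2\le\frac{2(n-k)\tau}N\le\frac{9\tau}4.
$$

Suppose that $j\le\min\{h+1,k\}$ and that the selected set contains decoys $1,\dots,j-1$. In (2), take $c_i=v_i/\sqrt{w_i}$ for $i<j$ and $c_i=0$ otherwise. This cancels the first $j-1$ coordinates of $v$, and $\|c\|^2\le\sum_{i<j}\xi_i/w_i\le\bar g$. So the pivot in $M$ of the index of $v$ is at most

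$$
\Xi_j+\frac{9\tau}4+\beta(1+\bar g)\le\Xi_j+\frac{17\omega}4 . \tag{11}
$$

**Step (iv): The greedy run.** Suppose that only decoys have been selected, and that $j\le h$ is the first unselected decoy. Since $M\succeq B^\top B$ and the decoy columns of $B$ are orthogonal, its pivot is at least $w_j$. This strictly exceeds (11). Hence the first $h$ choices are the decoys, in some order. By Hadamard's inequality, their determinant is at most $\prod_{j\le h}(w_j+\beta)$.

If $h<k$, then (11) with $j=h+1$ bounds each later pivot by $\lambda_{h+1}/4+17\omega/4\le8\omega$. Since $\beta\le\omega\le2z_k$, Lemma 10 gives

$$
\det M_{S_kS_k}\le\prod_{j=1}^k\Big(\frac{5z_j}{g_j}+5Y_j+16z_k\Big)\le68^k\prod_j\frac{z_j}{g_j}.
$$

Comparing with the planted minor gives $\mathsf{gap}(M,k)\ge544^{-k}\prod_jg_j$. ∎

**Proof of Theorem 2(c).** At least $n-3k$ of the $n-k$ eigenvalues averaged in $\tau$ are at least $\beta=\lambda_{n-2k+1}$. So for every spectrum with $n\ge10k$,

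$$
\tau\ge7\beta/9. \tag{12}
$$

Since $\lambda_k\ge k^2\beta$, the staircase of Lemma 11 satisfies $z_k\ge k\beta\sqrt{7/(9e)}\ge\bar g\beta/2$. Lemma 12 and Theorem 3 now give

$$
G_k(\lambda)\ge\Big(\frac3{16\cdot544}\Big)^k\Phi_k(\lambda)\ge\Big(\frac3{64\cdot544}\Big)^k\Gamma_k(\lambda).
$$

This proves part (c). ∎

### A.5. Proof of Corollary 4

For $s<k$ and every $j\le k$,

$$
\sum_{i\ge j}\lambda_i\ge(t_s-j+1)\lambda_{s+1}. \tag{13}
$$

Indeed, equality holds at $j=s+1$, earlier eigenvalues are at least $\lambda_{s+1}$, and later ones are at most $\lambda_{s+1}$. We also use Lemma 11 of Khanna (2026): for an integer $m\ge1$, $\delta>0$ and $T=m+\delta$,

$$
(T)_m\ge T^me^{-\Psi(m,\delta)}. \tag{14}
$$

**(a)** Let $T=\mathrm{sr}_s$ and $u=\mu_{s+1}=\lambda_{s+1}/\kappa$, and note that $\kappa\ge1$. On $\{1,\dots,s\}$ we have $\mu_j\ge u$. Lemma 9 bounds this part of the product in (1) by

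$$
\Big(\frac ks\Big(1+\log\frac{\kappa H_s}{\lambda_{s+1}}\Big)\Big)^s.
$$

On $I=\{s+1,\dots,k\}$ we have $\lambda(I)/(ku)\le\kappa$, and (13) gives $u/\mu_j\le T/(t_s-j+1)$. Lemma 9 bounds this part by

$$
\Big(\frac km(1+\log\kappa)\Big)^m\frac{T^m}{(T)_m}.
$$

Multiply the two bounds and apply (14).

**(b)** Let $T=\mathrm{sr}_0\ge k$, $I=\{1,\dots,k\}$ and $u=\lambda_1T/(nL)$. By (13), $\mu_j\ge\frac{\lambda_1T}n\cdot\frac{k-j+1}k$. With $x=k/L$,

$$
\prod_{j\le k}\max\{1,u/\mu_j\}\le\prod_{i=1}^k\max\{1,x/i\}=\frac{x^{\lfloor x\rfloor}}{\lfloor x\rfloor!}\le e^{k/L}.
$$

Also $\varphi(\lambda(I)/(ku))\le\varphi(nL/T)=L+\log L$. Lemma 9 gives the claim. ∎

## Appendix B. Comparison with the Window Bounds

**Lemma 13** *For $s<k<t_s$, the quantity $\log\prod_{j\le k}(\lambda_j/\mu_j)$ is at most the right side of (3). If $\mathrm{sr}_0\ge k$, then $\prod_{j\le k}\lambda_j/\mu_j\le(n)_k/(\mathrm{sr}_0)_k$.*

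**Proof** Let $s<k\le t_s$, $m=k-s$ and $T=\mathrm{sr}_s$. By AM–GM, $\prod_{j\le k}\lambda_j\le H_s^s\lambda_{s+1}^m$. With (13), this gives

$$
\prod_{j\le k}\frac{\lambda_j}{\mu_j}\le\Big(\frac{H_s}{\lambda_{s+1}}\Big)^s\frac{(n)_k}{(t_s)_k}.
$$

The case $s=0$ is the second claim. For the first, (14) and $T\ge m$ give $(t_s)_k=(t_s)_s\,(T)_m\ge s!\,m^me^{-\Psi(m,\delta)}$. ∎
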